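# Learning from Past Successes in Markov Decision Processes with Reachability Objectives: Almost-Sure Optimality for Every Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to train an agent is to let it act, store the episodes that succeed, and clone the stored behaviour. Global convergence is known for the idealization with infinitely many episodes per round, called reward-weighted regression or success conditioning. For the process that accumulates finitely many episodes per round, the known results concern one-step problems and finite trees. We prove that this process converges almost surely to the optimal value in every finite Markov decision process with a reachability objective. The result holds for every schedule of batch sizes, including one episode per round. It needs no discounting, horizon bound, value estimate or added exploration. We also determine the rate. With a constant batch size, the error after $k$ rounds is asymptotic to $Zk^{-(1-\lambda)}$, where $Z$ is a positive random variable and $\lambda$ is an explicit ratio of optimal values. The main step shows that, although the buffer is biased by selection, the cloned policy cannot loop much longer than the stored episodes did.

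## 1 Introduction

**Markov Decision Processes.** In a Markov decision process (MDP), an agent moves through a finite state space by choosing actions with random effects. Under a reachability objective, an episode succeeds if it arrives at a target, however long that takes. Finite-horizon and discounted objectives can both be encoded in this form.

**Learning from Successes.** The agent plays a batch of episodes, adds the successful ones to a buffer, and refits its policy to the buffer by maximum likelihood. We call this *self-imitation*. Variants are used in deep reinforcement learning [15] and in expert iteration for theorem proving [17]. For tabular policies, refitting is counting: an action is played in proportion to a prior weight plus its number of occurrences in the buffer.

**Exact and Sampled Updates.** With infinitely many fresh episodes per round, the update becomes $\pi'(a|s)\propto\pi(a|s)Q^\pi(s,a)$. This exact iteration converges to an optimal policy [22, 4]. An agent only has finitely many episodes, which leads to the following question.

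> Does self-imitation with finite batches converge to the optimal value, with probability one, in every finite MDP?

**Motivation.** There are two reasons for doubt. First, the agent produces its own training data, and every deterministic policy is a fixed point of the update. Early luck might therefore lock in a bad action. Second, nothing penalizes loops, and every repetition of a loop is copied into the buffer. Episodes might grow so long that a single one outweighs all earlier data, in which case the sampling noise would never vanish.

**Our Contributions.** We answer the question positively.

- Self-imitation converges almost surely to the optimal value at every reachable state, for all positive prior weights and all batch sizes. The batch sizes may be chosen adaptively (Theorem 9).
- When episodes are run to their end, the policy itself converges, and so does the expected length of a successful episode. We determine the exponent of the error for every batch schedule (Theorem 10). Measured per episode, no schedule has a better exponent than a constant batch size (Corollary 11).

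**Technical Contributions.** The proof has four ingredients.

- Among the transitions out of a state within one episode, selecting on success biases only the last.
- A deterministic level-set argument turns this fact into a bound on how often the cloned policy revisits each state.
- The revisit bound makes the relative sampling errors of all counts square-summable, even at rarely visited states.
- Values are uniformly smooth in the logarithms of the counts, so these errors cannot undo the expected improvement.

**Technical Novelty.** The new step is the revisit bound (Theorem 5), which replaces any assumption on episode lengths. The outer argument, that values improve on average and no action keeps a positive advantage in the limit, is familiar from policy gradient theory [1, 14]. Expressing absorption probabilities as ratios of polynomials with nonnegative coefficients is classical [8, 21].

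**Related Works.**

- *Exact updates.* The update originates in expectation-maximization (EM) [5, 16]. Štrupl et al. [22] proved global convergence, with an asymptotically geometric rate for finite MDPs. Russo [20] identified the optimization problem that one update solves. Brun and Sun [4] obtained further convergence results and rates. These convergence theorems use exact action values.
- *Sampled updates.* With one decision per episode, self-imitation is a randomly reinforced urn, whose convergence [7, 3] and polynomial rate [13] are known. Laslier and Walliser [10] proved convergence of such a rule in generic finite game trees. Vlassis and Toussaint [24] proposed stochastic-approximation EM for MDPs, but the general theory of that method [6] gives only local guarantees. Kious, Mailler and Schapira [9] study a different reinforcement of whole paths on undirected graphs.
- *Reachability.* No algorithm has a sample bound that depends only on the size of the MDP, the accuracy and the confidence [2, 25]. Such bounds need a further parameter, such as the expected conditional distance to the target [23]. We assume no such parameter, so our guarantees are asymptotic. Other algorithms are known to learn reachability in the limit [11].

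## 2 Preliminaries

This section fixes the model and the learning process.

**Notation.** We write $x_+=\max(x,0)$. For positive sequences, $x_k\sim y_k$ means that $x_k/y_k\to1$, and $x_k\asymp y_k$ means that the ratio is bounded away from $0$ and $\infty$. In almost-sure statements, constants may be random but do not depend on $k$.

### 2.1 Markov Decision Processes

**Definition 1 (MDP).** An MDP $\mathcal M$ consists of

- finite sets $S$ of non-terminal states, $T$ of terminal states, and $A$ of actions;
- a distribution $P(\cdot|s,a)$ on $S\cup T$ for each $(s,a)\in S\times A$;
- an initial distribution $\mu$; and
- terminal rewards $r\colon T\to[0,1]$.

An episode $(s_0,a_0,s_1,\dots)$ stops on entering $T$. Its reward $R$ is that of its terminal state, or $0$ if it never stops. It is *successful* if $R>0$. Reachability is the case $r\in\{0,1\}$. Let $r_{\min}$ be the least positive reward.

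**Policies and Values.** A policy $\pi$ assigns a distribution on $A$ to each state. Let $V^\pi(s)$ be the expected reward from $s$, with $V^\pi=r$ on $T$, and let $V^*$ be the optimal value. Write $Pf(s,a)=\sum_vP(v|s,a)f(v)$, $Q^\pi=PV^\pi$ and $Q^*=PV^*$. The *value-preserving* actions at $s$ form the set $A^*(s)=\{a:Q^*(s,a)=V^*(s)\}$.

Let $G^\pi(s,u)$ be the expected number of visits to $u\in S$ from $s$, and let $d^\pi(u)$ be the same quantity from $\mu$. Note that $G^\pi(s,u)\le G^\pi(u,u)$. A policy is *absorbing* if it reaches $T$ almost surely from every state.

**Normalization.** In the analysis, we make every state with $V^*(s)=0$ terminal with reward $0$, and we delete the states that cannot be reached from $\mu$. Successful episodes are unaffected. Hence every $s\in S$ is reachable and has $V^*(s)>0$, and every policy with full support is absorbing. We assume $S\neq\emptyset$.

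**Standard Facts.** We use the following facts about MDPs [18].

- **(F1)** If $f\ge0$, $f=r$ on $T$, and $Pf(s,a)\le f(s)$ for all $(s,a)$, then $f\ge V^*$.
- **(F2)** If $\pi$ is absorbing and $f=r$ on $T$, then
$$V^\pi(s)-f(s)=\sum_{u\in S}G^\pi(s,u)\sum_a\pi(a|u)\big(Pf(u,a)-f(u)\big).$$
- **(F3)** We have $V^*(s)=\max_aQ^*(s,a)$, and some deterministic policy is optimal from all states. Hence every state has a simple path to $T$ along value-preserving actions.

We also use two martingale theorems [12, 19]. Here $\mathbb E_k$ denotes expectation conditional on $\mathcal F_k$, for a filtration $(\mathcal F_k)$.

- **(M1)** If $X_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E_kX_k=0$, and $\sum_k\mathbb E_kX_k^2<\infty$ almost surely, then $\sum_kX_k$ and $\sum_kX_k^2$ converge almost surely.
- **(M2)** If $Z_k,\chi_k\ge0$ are adapted, $\mathbb E_kZ_{k+1}\le Z_k+\chi_k$, and $\sum_k\chi_k<\infty$ almost surely, then $Z_k$ converges almost surely to a finite limit.

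### 2.2 Self-Imitation

For weights $w\colon S\times A\to[0,\infty)$, put $w(s)=\sum_aw(s,a)$ and $\pi_w(a|s)=w(s,a)/w(s)$.

**Definition 2 (Self-Imitation).** Fix prior weights $\alpha(s,a)>0$ and a nondecreasing sequence $\gamma_k\in(0,1]$ with limit $1$. Let $n_1=\alpha$. Round $k=1,2,\dots$ proceeds as follows.

1. Choose a batch size $b_k\ge1$, possibly depending on the past.
2. Play $b_k$ independent episodes with $\pi_k=\pi_{n_k}$. After each action, abort the episode with probability $1-\gamma_k$, giving it reward $0$.
3. Store the successful episodes. Obtain $n_{k+1}(s,a)$ from $n_k(s,a)$ by adding $R\,c(s,a)$ for each of them, where $c(s,a)$ counts the occurrences of $(s,a)$ in that episode.

**Remark 3.** The basic process has $\gamma_k\equiv1$. Aborting serves an agent that cannot recognize hopeless states, since it makes every episode finite. The sequence $\gamma_k$ may approach $1$ at any speed.

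Let $\mathcal F_k$ contain the history before round $k$, together with $b_k$. Round $k$ is played in the MDP $\mathcal M_k$ that follows $P$ with probability $\gamma_k$ and otherwise moves to a terminal state of reward $0$. We write $V_k,Q_k,G_k,d_k$ for the quantities of $\pi_k$ in $\mathcal M_k$.

Among the episodes stored before round $k$:

- $N_k(s,a)$ and $N_k(s,a,v)$ count all occurrences of a pair and of a transition;
- $m_k(s)$ and $m_k(s,a)$ count the *episodes* that contain $s$ and $(s,a)$.

In particular,
$$\alpha(s,a)+r_{\min}N_k(s,a)\le n_k(s,a)\le\alpha(s,a)+N_k(s,a).\tag{1}$$

## 3 Revisits under the Cloned Policy

In this section, we control how long the policies $\pi_k$ can loop. One might try to avoid the issue by erasing loops before an episode is stored. The next example shows that this destroys optimality.

**Example 4.** Consider one state with two actions. Action $a$ succeeds with probability $1/4$ and otherwise returns to the state. Action $a'$ succeeds with probability $1/2$ and otherwise fails. The optimal value is $1$.

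Take $b_k=\gamma_k=1$ and store only the last action of each successful episode. The stored action is $a$ or $a'$ with odds $n_k(a)/4:n_k(a')/2$. At its success times, this process is therefore self-imitation on a one-step problem with success probabilities $1/4$ and $1/2$. By Theorem 9 below, $\pi_k(a')\to1$, so the value tends to $1/2$.

We therefore keep the loops and bound them. The ratio $n_k(s)/(m_k(s)+1)$ is, up to constants, the average number of visits to $s$ among the stored episodes that visit it.

**Theorem 5 (Revisit Bound).** Almost surely, there is $C<\infty$ such that, for all $k$ and all $s\in S$,
$$G_k(s,s)\le C\,\frac{n_k(s)}{m_k(s)+1}.$$

The proof uses three lemmas. The first is the classical last-exit decomposition.

**Lemma 6.** Fix an absorbing policy $\pi$, and let $x$ be a state or a state-action pair. Condition on $x$ occurring in the episode.

1. The prefix ending with the last occurrence of $x$ is independent of the rest of the episode, and hence of $R$.
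2. If $x=(s,a)$, then $c(s,a)$ is independent of $R$. Its mean $g$ is at most $1+G^\pi(s,s)\pi(a|s)$, and its second moment is at most $2g^2$.

*Proof.* Any prefix ending in $x$ can be joined to any continuation that avoids $x$. The probability of the resulting episode is a product of one factor for each part. This proves the first item.

The count $c(s,a)$ is a function of the prefix. By the strong Markov property it is geometric on $\{1,2,\dots\}$, so its second moment is $2g^2-g$. Its mean is $1+\sum_{v\in S}P(v|s,a)G^\pi(v,s)\pi(a|s)$. ∎

The next lemma limits how far a transition can be under-represented in the buffer. It requires no lower bound on the probability of success.

**Lemma 7.** Almost surely, there is $C<\infty$ such that, for all $k$, all $s,v\in S$ and all $a$ with $P(v|s,a)>0$,
$$N_k(s,a)\le C\big(N_k(s,a,v)+m_k(s)+1\big).$$

*Proof.* Fix $(s,a,v)$ and let $p=\gamma_1P(v|s,a)$. For one episode of round $k$, define
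$$X_t=\mathbf 1\{s_t=s,\ a_t=a\}\Big(\frac p2-\mathbf 1\{s_{t+1}=v\}\Big),\qquad Y=\sum_tX_t.$$
Whenever $(s,a)$ is played, the conditional mean of $e^{X_t}$ is at most $e^{p/2}(1-p(1-1/e))\le1$. By Fatou's lemma, $\mathbb E_ke^Y\le1$. Let $E$ be the event that the episode visits $s$. Since $Y=0$ outside $E$, we get $\mathbb E_k[e^Y\mid E]\le1$.

On $E$, let $Y'$ be the sum $Y$ without the term of the last visit to $s$. Then $|Y-Y'|\le1$. By Lemma 6, $Y'$ is independent of $R$ given $E$. Therefore
$$\mathbb E_k[e^Y\mid E,R>0]\le e\,\mathbb E_k[e^{Y'}\mid E]\le e^2.$$
So $\exp\big((Y-2)\mathbf 1\{E,R>0\}\big)$ has conditional mean at most $1$. Multiplying over episodes shows that
$$\exp\Big(\frac p2N_k(s,a)-N_k(s,a,v)-2m_k(s)\Big)$$
is a nonnegative supermartingale. It is almost surely bounded, and there are finitely many triples $(s,a,v)$. ∎

The third lemma is deterministic.

**Lemma 8.** Consider an absorbing Markov chain on $S\cup T$ with transition probabilities $\kappa(u,v)/\kappa(u)$, where $\kappa(u)=\sum_v\kappa(u,v)$. Let $G$ denote its expected numbers of visits. Consider also a finite family of paths that end in $T$. Suppose they make $N(u,v)$ steps from $u$ to $v$, and that $M(u)\ge1$ of them visit $u\in S$. Assume that, for some $K\ge1$,
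$$N(u,v)\le K\kappa(u,v)\quad(u\in S,\ v\in S\cup T),$$
$$\kappa(u,v)\le K\big(N(u,v)+M(u)\big)\quad(u,v\in S).$$
Then $G(s,s)\le K'\kappa(s)/M(s)$ for all $s\in S$, where $K'$ depends only on $K$ and $|S|$.

*Proof.* Fix $s$. Let $y(u)$ be the probability of reaching $T$ from $u$ without visiting $s$. Thus $y(s)=0$ and $y=1$ on $T$. Define
$$\Phi(u)=\sum_v\kappa(u,v)\big(y(v)-y(u)\big)_+.$$
The probability of never returning to $s$ is $1/G(s,s)$, so $\Phi(s)=\kappa(s)/G(s,s)$. At every other state of $S$, the function $y$ is harmonic, which gives
$$\Phi(u)=\sum_v\kappa(u,v)\big(y(u)-y(v)\big)_+\qquad(u\ne s).\tag{2}$$

Let $0=\theta_0<\dots<\theta_\ell=1$ be the values of $y$, so $\ell\le|S|$. For $i<\ell$, put
$$U_i=\{u:y(u)\le\theta_i\},\qquad F_i=\sum_{u\in U_i}\Phi(u),\qquad M_i=\max_{u\in U_i}M(u).$$
Both $F_i$ and $M_i$ are nondecreasing in $i$. By (2), $F_0=\Phi(s)$.

*Upward steps.* Let $O_i$ and $I_i$ count the steps of the paths that leave and enter $U_i$, respectively. Every path ends outside $U_i$, so $O_i\ge I_i$ and $O_i\ge M_i$. Each leaving step raises $y$ by at least $\theta_{i+1}-\theta_i$. The first assumption then gives
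$$(\theta_{i+1}-\theta_i)\max(I_i,M_i)\le KF_i.\tag{3}$$

*Downward steps.* Let $1\le i<\ell$. A step from level $\theta_i$ to a lower level $\theta_h$ enters each of $U_h,\dots,U_{i-1}$. By (2), the second assumption and (3),
$$\begin{aligned}F_i-F_{i-1}&\le K\sum_{j<i}(\theta_{j+1}-\theta_j)I_j+K|S|^2M_i\theta_i\\&\le K^2|S|F_{i-1}+K|S|^2M_i\theta_i.\end{aligned}$$

Put $\varphi_i=F_i/M_i$. We have shown that
$$\theta_{i+1}\le\theta_i+K\varphi_i,\qquad\varphi_i\le(1+K^2|S|)\varphi_{i-1}+K|S|^2\theta_i.$$
Iterating at most $|S|$ times from $\theta_0=0$ yields $1=\theta_\ell\le K'\varphi_0\le K'\Phi(s)/M(s)$, as required. ∎

*Proof of Theorem 5.* Apply Lemma 8 with $\kappa(u,v)=\sum_an_k(u,a)P(v|u,a)$. This is the chain of $\pi_k$ in $\mathcal M$, and its expected numbers of visits dominate those in $\mathcal M_k$.

As paths, take the stored episodes together with one fixed simple path of $\mathcal M$ from each state to $T$. Then $M(u)\ge m_k(u)+1$. The first assumption follows from the lower bound in (1), with the prior weights accounting for the added paths. The second follows from the upper bound in (1) and Lemma 7. In both cases $K$ does not depend on $k$. ∎

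## 4 Almost-Sure Optimality

We now state the main result.

**Theorem 9.** In every finite MDP, and for all choices of $\alpha$, $(b_k)$ and $(\gamma_k)$ allowed by Definition 2, almost surely $V^{\pi_k}(s)\to V^*(s)$ for every state $s$ reachable from $\mu$.

For the rate, let $S^*\subseteq S$ be the set of states reachable from $\mu$ along value-preserving actions. For $k\ge2$, define
$$\mathrm{Err}_k=\sum_s\mu(s)\big(V^*(s)-V^{\pi_k}(s)\big),\qquad B_k=\sum_{j<k}b_j,\qquad\beta_k=\frac{b_k}{B_k}.$$
Finally, let
$$\lambda=\max\Big\{\frac{Q^*(s,a)}{V^*(s)}:s\in S^*,\ a\notin A^*(s)\Big\}\in[0,1).$$
Statements involving $\lambda$ assume that this set is nonempty. Otherwise (F2) gives $\mathrm{Err}_k=0$ for all $k$.

**Theorem 10.** If $\gamma_k\equiv1$, then the following statements hold almost surely.

1. The policies $\pi_k$ converge to an absorbing optimal policy whose support at each $s\in S$ is exactly $A^*(s)$. The expected length of a successful episode converges to a finite limit.
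2. For every batch schedule,
$$\log\frac1{\mathrm{Err}_k}\sim\sum_{j=2}^{k-1}\log\frac{1+\beta_j}{1+\lambda\beta_j}.$$
3. For a constant batch size, $k^{1-\lambda}\,\mathrm{Err}_k$ converges to a limit in $(0,\infty)$.

**Corollary 11.** Let $\gamma_k\equiv1$. Almost surely, $\mathrm{Err}_k\ge B_k^{-(1-\lambda)-o(1)}$, and this exponent is attained if $\beta_k\to0$. If $\beta_k\to\infty$ and $\lambda>0$, then $\mathrm{Err}_k=\lambda^{k+o(k)}$.

*Proof.* We have $\prod_{j=2}^{k-1}(1+\beta_j)=B_k/B_2$. Since $1+\lambda\beta\ge(1+\beta)^\lambda$, each summand in Theorem 10(2) is at most $(1-\lambda)\log(1+\beta_j)$. The two quantities are asymptotically equal as $\beta_j\to0$. As $\beta_j\to\infty$, the summand tends to $\log(1/\lambda)$. ∎

**Significance.** To our knowledge, Theorem 9 is the first global convergence result for this process on MDPs with cycles, even in the discounted case. Theorem 10 contains the polynomial rate of urns and the geometric rate of the exact iteration as its two extremes. Moreover, the update at a state uses only the actions taken there and the final reward. Separate agents who each control some of the states therefore reach the joint optimum without communicating.

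We first study how values depend on weights, then bound the sampling noise, and finally prove Theorem 9. Theorem 10 is proved in Appendix A.

### 4.1 Values as Rational Functions

For weights $w$, define an $S\times S$ matrix and a vector by
$$L_w(s,u)=\sum_aw(s,a)\big(\mathbf 1\{s=u\}-P(u|s,a)\big),$$
$$h_w(s)=\sum_aw(s,a)\sum_{z\in T}P(z|s,a)r(z).$$
If $\pi_w$ is absorbing, then $L_w^{-1}(s,u)=G^{\pi_w}(s,u)/w(u)$ and $V^{\pi_w}=L_w^{-1}h_w$. Operations on weights below are coordinatewise.

**Lemma 12.**

1. For $w>0$ and $s\in S$, there is a vector $\nabla$, depending continuously on $w$, such that for all $\zeta>-1$,
$$\big|V^{\pi_{w(1+\zeta)}}(s)-V^{\pi_w}(s)-\langle\nabla,\zeta\rangle\big|\le6\|\zeta\|_1^2.$$
2. If $\pi_w$ is absorbing and $w/K\le w'\le Kw$, then $K^{-2|S|}L_w^{-1}\le L_{w'}^{-1}\le K^{2|S|}L_w^{-1}$ entrywise.

*Proof.* For a deterministic policy $\sigma$, let $P_\sigma$ be its transition matrix on $S$ and $h_\sigma$ its vector of expected one-step rewards. For $t\in[0,1)$, the matrix $I-tP_\sigma$ has positive determinant and nonnegative inverse, and $(I-tP_\sigma)^{-1}h_\sigma\in[0,1]^S$. Letting $t\to1$ gives
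$$D_\sigma:=\det(I-P_\sigma)\ge0,\qquad\operatorname{adj}(I-P_\sigma)\ge0,$$
$$\big(\operatorname{adj}(I-P_\sigma)h_\sigma\big)(s)=D_\sigma v_\sigma\quad\text{for some }v_\sigma\in[0,1].$$

Determinants are linear in each row. Hence $\det L_w$ and the entries of $\operatorname{adj}L_w$ are polynomials in $w$ of degree at most $|S|$ with nonnegative coefficients. This proves the second item.

For the first item, Cramer's rule gives $V^{\pi_w}(s)=\mathbb Ev_\sigma$, where $\sigma$ is drawn with probability proportional to $D_\sigma\prod_uw(u,\sigma(u))$. View this as a function of $\log w$, and let $\nabla$ be its gradient. For a direction $z$, put $Z=\sum_uz(u,\sigma(u))$. The first two directional derivatives are
$$\mathbb E\big[(v_\sigma-\mathbb Ev_\sigma)(Z-\mathbb EZ)^i\big],\qquad i=1,2.$$
They are bounded in absolute value by $\|z\|_1^i$. In particular, $\|\nabla\|_\infty\le1$.

If $\|\zeta\|_1\le1/2$, take $z=\log(1+\zeta)$. Then $|z|\le2|\zeta|$ and $|z-\zeta|\le\zeta^2$, so Taylor's theorem bounds the error by $3\|\zeta\|_1^2$. Otherwise, the error is at most $1+\|\zeta\|_1\le6\|\zeta\|_1^2$. ∎

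### 4.2 Sampling Noise

By the Markov property, one episode of round $k$ adds $d_k(s)\pi_k(a|s)Q_k(s,a)$ to the weight of $(s,a)$ in expectation. Define the *step size* $\eta_k(s)=b_kd_k(s)/n_k(s)$, and let $\bar n_k=\mathbb E_kn_{k+1}$. Then
$$\bar n_k(s,a)=n_k(s,a)\big(1+\eta_k(s)Q_k(s,a)\big),\qquad\bar n_k(s)=n_k(s)\big(1+\eta_k(s)V_k(s)\big).\tag{4}$$
Define the *relative error* $\zeta_k$ by $n_{k+1}(s,a)=\bar n_k(s,a)(1+\zeta_k(s,a))$. It satisfies $\zeta_k>-1$ and $\mathbb E_k\zeta_k=0$.

**Lemma 13.** Almost surely, $\sum_k\mathbb E_k\zeta_k(s,a)^2<\infty$ for all $(s,a)$.

*Proof.* Fix $(s,a)$ and abbreviate $n=n_k(s,a)$ and $m=m_k(s,a)$. Let $q$ be the probability that an episode of round $k$ contains $(s,a)$ and succeeds, and put $\xi=b_kq$. Let $g$ be the mean from Lemma 6, applied to $\pi_k$ in $\mathcal M_k$.

By Theorem 5, the inequality $m_k(s)\ge m$, and (1),
$$g\le1+G_k(s,s)\frac n{n_k(s)}\le C\frac n{m+1}.$$
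By Lemma 6, the increment of $n$ has conditional mean at least $r_{\min}\xi g$ and conditional variance at most $2\xi g^2$. Hence
$$\mathbb E_k\zeta_k(s,a)^2\le\frac{2\xi}{(n/g+r_{\min}\xi)^2}\le C'\frac{\xi}{(m+1+\xi)^2}.\tag{5}$$

The increment $W=m_{k+1}(s,a)-m$ is conditionally binomial with mean $\xi$, so $\mathbb E_kW^2\le\xi+\xi^2$. The Cauchy–Schwarz inequality gives
$$\xi^2\le\mathbb E_k\Big[\frac W{m+1+W}\Big]\,\mathbb E_k\big[W(m+1+W)\big].$$
Consequently,
$$\mathbb E_k\Big[\frac1{m+1}-\frac1{m+1+W}\Big]\ge\frac{\xi}{(m+1)(m+2+\xi)}\ge\frac{\xi}{2(m+1+\xi)^2}.$$
The differences inside the last expectation telescope to at most $1$. Thus $\sum_k\xi/(m+1+\xi)^2$ has expectation at most $2$, and (5) completes the proof. ∎

**Corollary 14.** Almost surely, for all $(s,a)$, the ratios
$$\frac{n_k(s,a)}{\prod_{j<k}\big(1+\eta_j(s)Q_j(s,a)\big)}\qquad\text{and}\qquad\frac{n_k(s)}{\prod_{j<k}\big(1+\eta_j(s)V_j(s)\big)}$$
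converge to limits in $(0,\infty)$. In particular, $\log\pi_k(a|s)-\sum_{j<k}\psi_j(s,a)$ converges to a finite limit, where
$$\psi_j(s,a)=\log\frac{1+\eta_j(s)Q_j(s,a)}{1+\eta_j(s)V_j(s)}.$$

*Proof.* By (4), the first ratio equals $\alpha(s,a)\prod_{j<k}(1+\zeta_j(s,a))$. By Lemma 13 and (M1), both $\sum_j\zeta_j$ and $\sum_j\zeta_j^2$ converge, so the product has a positive finite limit. The relative error of $n_{j+1}(s)$ is an $\mathcal F_j$-measurable convex combination of the $\zeta_j(s,a)$. The same argument therefore applies to the second ratio. ∎

### 4.3 Proof of Theorem 9

**Overview of the proof.** We show that (a) the values converge (Lemma 15), and (b) the step sizes at every state have an infinite sum (Lemma 16). An action with a positive limiting advantage would then acquire probability greater than one.

**Lemma 15.** Almost surely, $V_k(s)$ converges for every $s\in S$.

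*Proof.* Let $\bar\pi=\pi_{\bar n_k}$. By (4), at every state $u$,
$$\sum_a\bar\pi(a|u)Q_k(u,a)-V_k(u)=\frac{\eta_k(u)\operatorname{Var}_{a\sim\pi_k(\cdot|u)}Q_k(u,a)}{1+\eta_k(u)V_k(u)}\ge0.$$
By (F2), the value of $\bar\pi$ in $\mathcal M_k$ is at least $V_k$.

Apply Lemma 12(1) in $\mathcal M_k$ with $w=\bar n_k$ and $\zeta=\zeta_k$. The linear term has conditional mean zero. Passing from $\mathcal M_k$ to $\mathcal M_{k+1}$ cannot decrease the value of a policy, since $\gamma_{k+1}\ge\gamma_k$. Hence
$$\mathbb E_kV_{k+1}(s)\ge V_k(s)-6\,\mathbb E_k\|\zeta_k\|_1^2.$$
The last terms are summable by Lemma 13, so (M2) applies to $1-V_k(s)$. ∎

**Lemma 16.** Almost surely, $\sum_k\eta_k(s)=\infty$ for every $s\in S$.

*Proof.* It suffices to show that $\sum_kb_kd_k(s)=\infty$. Indeed, if $\sum_k\eta_k(s)$ were finite, then $n_k(s)$ would be bounded by Corollary 14. Then $\sum_kb_kd_k(s)=\sum_k\eta_k(s)n_k(s)$ would be finite too.

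We use induction along a path from the support of $\mu$. If $\mu(s)>0$, then $b_kd_k(s)\ge\mu(s)$. If the lemma holds at $s$, and $v\in S$ has $P(v|s,a)>0$, then
$$b_kd_k(v)\ge b_kd_k(s)\pi_k(a|s)\gamma_kP(v|s,a)\ge\gamma_1P(v|s,a)\alpha(s,a)\,\eta_k(s).$$
The right-hand side has an infinite sum. ∎

*Proof of Theorem 9.* Let $f=\lim_kV_k$. Since $\gamma_k\to1$, we have $Q_k\to Pf$. Suppose that $Pf(s,a)>f(s)$ for some $(s,a)$. Then there is $\delta>0$ such that, for all large $j$,
$$\psi_j(s,a)\ge\log\Big(1+\frac{\delta\,\eta_j(s)}{1+\eta_j(s)}\Big).$$
Lemma 16 gives $\sum_j\psi_j(s,a)=\infty$. By Corollary 14, $\pi_k(a|s)\to\infty$, which is impossible.

Thus $Pf(s,a)\le f(s)$ for all $(s,a)$, and (F1) gives $f\ge V^*$. The theorem follows because $V_k\le V^{\pi_k}\le V^*$. ∎

**Concluding Remarks.** Cloning all past successes solves every finite reachability problem in the limit, at a rate set by one ratio of optimal values. Our results are tabular and asymptotic. Three questions remain open: (i) finite-time bounds for this process in terms of the expected conditional distance; (ii) policies that share parameters between states; and (iii) turn-based games with cycles in which both players imitate their own wins, where the monotonicity behind Lemma 15 is lost.

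## A Proofs of Section 4

Let $\gamma_k\equiv1$. We work on the probability-one event on which the conclusions of Sections 4.2 and 4.3 hold. Put $\varepsilon_k=\max_s(V^*(s)-V_k(s))$, so $\varepsilon_k\to0$. Let $\Delta$ be the least positive value of $V^*(s)-Q^*(s,a)$, or $1$ if there is none. By (F2),
$$V^*(s)-V_k(s)=\sum_uG_k(s,u)\sum_a\pi_k(a|u)\big(V^*(u)-Q^*(u,a)\big).\tag{6}$$

We first show that all states have step sizes of the same order, however rarely they are visited.

**Lemma 17.** For every $s\in S$, we have $n_k(s)\sim\sum_{j<k}b_jd_j(s)V_j(s)$ and $\eta_k(s)\asymp\beta_k$.

*Proof.* Call $(s,a)$ *futile* if $Q^*(s,a)=0$. Such a pair leads only to terminal states of reward $0$, so its weight never changes.

*Counts.* If $(s,a)$ is not futile, then $n_k(s,a)\uparrow\infty$ by Corollary 14 and Lemma 16. At this pair,
$$n_{j+1}-\bar n_j=n_{j+1}\frac{\zeta_j}{1+\zeta_j},$$
and $\sum_j\zeta_j/(1+\zeta_j)$ converges. Kronecker's lemma gives $\sum_{j<k}(n_{j+1}-\bar n_j)=o(n_k)$. Hence
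$$n_k(s,a)\sim\sum_{j<k}b_jd_j(s)\pi_j(a|s)Q_j(s,a).\tag{7}$$
Summing over $a$ proves the first claim.

*Removing futile pairs.* Let $w_k$ be $n_k$ with the futile entries set to zero, and let $\alpha_0(u)$ be the total futile weight at $u$. The policy $\pi_{w_k}$ is absorbing by (F3), and $L_{n_k}=L_{w_k}+\operatorname{diag}(\alpha_0)$. Regard $\mu$, restricted to $S$, as a row vector, and put
$$x_k=\mu L_{n_k}^{-1},\qquad x_k^\circ=\mu L_{w_k}^{-1}.$$
Then $x_k(s)=d_k(s)/n_k(s)=\eta_k(s)/b_k>0$. The resolvent identity gives
$$x_k^\circ(s)-x_k(s)=\sum_ux_k(u)\,\alpha_0(u)\,L_{w_k}^{-1}(u,s).$$

Let $H_k(u)$ and $H_k^\circ(u)$ be the probabilities of visiting $u$ under $\pi_k$ and $\pi_{w_k}$. Every path within $S$ is at least as likely under $\pi_{w_k}$, so $H_k\le H_k^\circ$. By (6) at the state $u$,
$$x_k(u)\alpha_0(u)=H_k(u)G_k(u,u)\frac{\alpha_0(u)}{n_k(u)}\le H_k^\circ(u)\frac{\varepsilon_k}\Delta.$$
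Counting only the visits to $s$ from the first visit to $u$ onwards gives $H_k^\circ(u)L_{w_k}^{-1}(u,s)\le x_k^\circ(s)$. Therefore
$$0\le x_k^\circ(s)-x_k(s)\le\frac{|S|\,\varepsilon_k}{\Delta}\,x_k^\circ(s),$$
and so $x_k(s)\sim x_k^\circ(s)$.

*Comparison with the average past behaviour.* For $k\ge2$, define the weights
$$W_k(s,a)=\sum_{j<k}b_jx_j^\circ(s)w_j(s,a).$$
They have the same support as $w_k$. By (7), $w_k(s,a)\sim Q^*(s,a)W_k(s,a)$ on that support. With $\mathbf 1$ the all-ones row vector,
$$\mathbf 1L_{W_k}=\sum_{j<k}b_jx_j^\circ L_{w_j}=B_k\,\mu.$$
Thus $\mu L_{W_k}^{-1}=\mathbf 1/B_k$. Lemma 12(2) now gives $x_k^\circ(s)\asymp1/B_k$, and hence $\eta_k(s)\asymp\beta_k$. ∎

*Proof of Theorem 10.*

*Item 1.* Put $t_k=\sum_{j=2}^{k-1}\min(\beta_j,1)$. Since $\prod_{j=2}^{k-1}(1+\beta_j)=B_k/B_2\to\infty$, we have $t_k\to\infty$.

For $a\in A^*(s)$, both $Q_j(s,a)$ and $V_j(s)$ lie in $[V^*(s)-\varepsilon_j,V^*(s)]$. For other actions, $V_j(s)-Q_j(s,a)\ge\Delta/2$ eventually. By Lemma 17, there are $c,C>0$ such that, for large $j$,
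$$|\psi_j(s,a)|\le C\varepsilon_j\min(\beta_j,1)\quad\text{if }a\in A^*(s),$$
$$\psi_j(s,a)\le-c\min(\beta_j,1)\quad\text{if }a\notin A^*(s).$$
By Corollary 14, value-preserving actions have probability at least $e^{-o(t_k)}$, and all other actions have probability $O(e^{-ct_k})$.

The simple path from (F3) leaves $u$ without returning, so $G_k(u,u)\le e^{o(t_k)}$. Then (6) gives $\varepsilon_k=O(e^{-ct_k/2})$. The increments of $t_k$ are at most $1$, so
$$\sum_j\varepsilon_j\min(\beta_j,1)<\infty.\tag{8}$$
Hence $\pi_k(a|s)$ has a positive limit for $a\in A^*(s)$, and it tends to zero otherwise. The limit policy $\pi_\infty$ is absorbing by (F3) and optimal by (F2).

It follows that $G_k$, $d_k$ and the success probabilities converge to those of $\pi_\infty$. So does the expected length of a successful episode, which equals $\sum_sd_k(s)\Pr_s(R>0)/\Pr_\mu(R>0)$. The limit $d_\infty$ is positive exactly on $S^*$.

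*Item 2.* Let $P_k'(s,v)=\sum_{a\in A^*(s)}\pi_k(a|s)P(v|s,a)$ for $s,v\in S$. The vector $e_k=V^*-V_k$ satisfies
$$e_k(s)=(P_k'e_k)(s)+\sum_{a\notin A^*(s)}\pi_k(a|s)\big(V^*(s)-Q_k(s,a)\big).$$
The row vector $\mu(I-P_k')^{-1}$ vanishes outside $S^*$ and converges to $d_\infty$. Therefore
$$\mathrm{Err}_k\sim\sum_{s\in S^*}\sum_{a\notin A^*(s)}d_\infty(s)\big(V^*(s)-Q^*(s,a)\big)\pi_k(a|s).\tag{9}$$

Fix a pair in this sum and let $\lambda'=Q^*(s,a)/V^*(s)$. By Lemma 17, $n_k(s)\sim B_kd_\infty(s)V^*(s)$, so $\eta_k(s)V_k(s)\sim\beta_k$. Also, $Q_k(s,a)/V_k(s)\to\lambda'$, and this ratio is identically zero if $\lambda'=0$. Thus
$$e^{-\psi_j(s,a)}-1=\frac{\eta_j(s)\big(V_j(s)-Q_j(s,a)\big)}{1+\eta_j(s)Q_j(s,a)}\sim\frac{(1-\lambda')\beta_j}{1+\lambda'\beta_j}.$$
By concavity, the map $z\mapsto\log(1+z)$ preserves asymptotic equivalence of positive sequences. Hence
$$-\psi_j(s,a)\sim\log\frac{1+\beta_j}{1+\lambda'\beta_j}.$$
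These terms have an infinite sum because $t_k\to\infty$. By Corollary 14, $\log(1/\pi_k(a|s))$ is asymptotic to their partial sum. That sum is smallest when $\lambda'=\lambda$, so (9) proves the item.

*Item 3.* For a constant batch size, $\eta_j(s)\asymp1/j$. Thus $\sum_j\eta_j(s)^2<\infty$, and $\sum_j\eta_j(s)\varepsilon_j<\infty$ by (8). By Corollary 14, both
$$\log n_k(s,a)-Q^*(s,a)\sum_{j<k}\eta_j(s)\qquad\text{and}\qquad\log n_k(s)-V^*(s)\sum_{j<k}\eta_j(s)$$
converge. Hence $\pi_k(a|s)\,n_k(s)^{1-\lambda'}$ has a positive finite limit for each pair in (9). So does $n_k(s)/k$ for $s\in S^*$. Substituting into (9) completes the proof. ∎
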